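# Free-knot BdryGP: the limits of emulation with $n$ kernel terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BdryGP model of Ding, Mak and Wu builds known boundary values into a Gaussian process emulator. After the mean is subtracted, its predictor from $n$ runs is a combination of $n$ kernel terms. We study how fast such combinations can converge on $[0,1]^d$, $d\ge2$, when knots and weights are chosen with full knowledge of the target. On the unit ball of the native space, the best $L^p$ error for $1\le p<\infty$ is $n^{-1}(\log n)^{d-2}$ up to a factor $\log\log n$, and the best uniform error is $n^{-1}(\log n)^{d-3/2+o(1)}$. For sample paths, the best mean error has exact order $n^{-1/2}(\log n)^{d-3/2}$ in these $L^p$ norms and, if $d\ge3$, exact order $n^{-1/2}(\log n)^{d-1}$ in the uniform norm. Thus for $d\ge3$ no choice of designs, weights or wavelengths gives the rate $o(n^{-1})$ stated for BdryGP. On the other hand, in $L^2$ on the native space, free knots beat all linear methods and all $n$-term orthogonal expansions by almost a full logarithm.

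**Keywords:** Gaussian process, kriging, free-knot splines, mixed smoothness, sparse grids.

## 1. Introduction

Expensive simulators are routinely replaced by Gaussian process (GP) emulators, and the underlying physics often dictates the output on some faces of the input cube. Ding, Mak and Wu (2019) introduced the BdryGP model to use this information; a later paper treats irregular domains (Ding, Mak and Wu, 2025). Their BdryMatérn kernel $K$ has as its native space $\mathcal H$ a first-order mixed Sobolev space with zero values on the known faces. For sparse grids with $n$ points, they state an $L^p$ error of $o(n^{-1})$ for every $f\in\mathcal H$ and $1\le p<\infty$.

That rate cannot hold as stated. Every linear method of rank $n$ has worst-case $L^2$ error at least of order $n^{-1}(\log n)^{d-1}$ on the unit ball of $\mathcal H$ (see Dũng, Temlyakov and Ullrich, 2018). By uniform boundedness, this excludes $o(n^{-1})$ for any fixed sequence of designs when $d\ge2$. The argument says nothing, however, about designs or wavelengths fitted to $f$. However these are chosen, the centered predictor has the form
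$$\sum_{i=1}^n c_iK(\cdot,\mathbf x_i).\tag{1}$$
The same form arises for GPs with $n$ optimized pseudo-inputs (Snelson and Ghahramani, 2006). This leads to the question studied here: how fast can an emulator of the form (1) possibly converge?

Write $\sigma_n(f)_p$ for the least $L^p$ error of (1) over all knots and weights. For $d\ge2$, $1\le p<\infty$ and any set of known faces, we prove a *deterministic* rate,
$$n^{-1}(\log n)^{d-2}\ \lesssim\ \sup_{\|f\|_{\mathcal H}\le1}\sigma_n(f)_p\ \lesssim\ n^{-1}(\log n)^{d-2}\log\log n,$$
and a *probabilistic* rate for the centered GP $Z$ with covariance $K$,
$$\mathbb E\,\sigma_n(Z)_p\asymp n^{-1/2}(\log n)^{d-3/2}.$$
We also determine the power of $\log n$ for the uniform error in both settings. Finally, when all faces are known, we show that the ordinary BdryGP interpolant beats every linear method in $L^2$ if its design is tailored to $f$.

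The upper bounds use knowledge of the whole target. They describe what an emulator of size $n$ can represent, not what can be learned from $n$ runs. They are also the main novelty. A knot carries about $\log n$ useful binary digits, and we show that these digits can be made to reproduce about $\log n$ hierarchical finite-element coefficients. Section 5.4 compares the results with earlier work.

Section 2 sets up the model and reduces it to the Brownian kernel. Section 3 gives the compression schemes behind the upper bounds, and Section 4 the counting argument behind the lower bounds. Section 5 derives the rates, and Section 6 concludes. Auxiliary lemmas are proved in the Appendix.

## 2. The free-knot BdryGP model

### 2.1. Kernel expansions

Fix $d\ge2$ and wavelengths $\omega_1,\dots,\omega_d>0$. Up to a constant factor, the BdryMatérn kernel is
$$K(\mathbf x,\mathbf y)=\prod_{j=1}^dK_j(x_j,y_j),\qquad K_j(x,y)=\phi_j(x\wedge y)\,\psi_j(x\vee y).$$
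Here $\phi_j(x)=\sinh\omega_jx$ if the face $x_j=0$ is known, and $\phi_j(x)=e^{\omega_jx}$ otherwise. Likewise $\psi_j(x)=\sinh\omega_j(1-x)$ if the face $x_j=1$ is known, and $\psi_j(x)=e^{-\omega_jx}$ otherwise.

Let $\Sigma_n$ be the set of functions (1). Let $\Sigma_n^*$ be the larger set in which each term may have its own wavelengths and its own known faces. Define
$$\sigma_n(f)_p=\inf_{G\in\Sigma_n}\|f-G\|_p,\qquad \sigma_n(\mathcal H)_p=\sup_{\|f\|_{\mathcal H}\le1}\sigma_n(f)_p,$$
and define $\sigma_n^*\le\sigma_n$ in the same way from $\Sigma_n^*$. All rates are for large $n$. Constants may depend on $d$, $p$, $\omega$ and the exponents $s,\eta$ below.

### 2.2. Reduction to the Brownian kernel

Let $\kappa(x,y)=x\wedge y-xy$ and $K^{\rm BR}=\kappa^{\otimes d}$. The centered GP with covariance $K^{\rm BR}$ is the Brownian pillow $Z^{\rm BR}$.

**Proposition 1.** *Put $a_j=e^{2\omega_j}-1$ and $\tau_j(x)=(e^{2\omega_jx}-1)/a_j$. Then $K_j(x,y)$ is a positive multiple of $e^{-\omega_j(x+y)}\kappa_j(\tau_j(x),\tau_j(y))$, where $\kappa_j(x,y)$ equals*
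$$\kappa,\qquad \kappa+xy,\qquad (1+a_j)\kappa+(1-x)(1-y),\qquad a_j\kappa+1+a_jxy$$
*according as both faces, the left face, the right face or neither face is known.*

*Proof.* Multiplying $\sinh\omega_jx$, $e^{\omega_jx}$, $\sinh\omega_j(1-x)$ and $e^{-\omega_jx}$ by $e^{\omega_jx}$ gives positive multiples of $\tau_j$, $1+a_j\tau_j$, $1-\tau_j$ and $1$. For $x\le y$, the four displayed kernels equal $x(1-y)$, $x$, $(1+a_jx)(1-y)$ and $1+a_jx$. ∎

The substitution $f(\mathbf x)=e^{-\omega\cdot\mathbf x}\tilde f(\tau(\mathbf x))$ changes $L^p$ norms by bounded factors. Expanding $\prod_j\kappa_j$ writes $\tilde f$ as a sum of at most $3^d$ terms. Each is a function $f_u$ of the variables in a set $u$, times affine functions of the other variables. If $\|f\|_{\mathcal H}\le1$, the $f_u$ have bounded norms in the native spaces of $\kappa^{\otimes|u|}$. If $f=Z$, they are multiples of independent pillows. The affine factors are spanned by $\kappa_j(\cdot,0)$ and $\kappa_j(\cdot,1)$, and $\kappa(\cdot,y)$ is spanned by these together with $\kappa_j(\cdot,y)$. This has three consequences.

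**(R1)** It suffices to prove the upper bounds on $\sigma_n$ for $K^{\rm BR}$, in every dimension $d\ge2$. Terms with $|u|=0$ are represented exactly. For $|u|=1$, linear interpolation at points that equidistribute $|f_u'|$ has uniform error $O(1/n)$. Equispaced interpolation of a Brownian bridge has mean uniform error $O(\sqrt{\log n/n})$.

**(R2)** The native space of $K^{\rm BR}$ embeds continuously in $\mathcal H$, because the substitution preserves $H_0^1$ in each variable. By Anderson's inequality, $\mathbb P(\|Z\|_p\le\rho)\le\mathbb P(\|Z^{\rm BR}\|_p\le C\rho)$.

**(R3)** If all faces are known, the substitution maps BdryGP interpolants to $K^{\rm BR}$ interpolants.

In Sections 2.3 and 3, and in all proofs of upper bounds, we therefore take $K=K^{\rm BR}$.

### 2.3. Hierarchical bases

For a dyadic interval $I$ with left and right halves $I_-$ and $I_+$, put
$$h_I=1_{I_-}-1_{I_+},\qquad \Lambda_I=\operatorname{dist}(\cdot,\mathbb R\setminus I)/|I|.$$
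For a dyadic box $R$, let $h_R$ and $\Lambda_R$ be the tensor products. The box has *level* $m$ if $|R|=2^{-m}$. Such boxes have at most $(m+1)^{d-1}$ shapes, and those of one shape tile the cube.

Write $\|\cdot\|$ for the $L^2$ norm. Let $L_0^2$ be the closed span of the $h_R$, and let $P$ be the orthogonal projection onto it. Denote by $g_m$ the level-$m$ part of the Haar series of $g$, and set
$$|g|_s^2=\sum_m4^{sm}\|g_m\|^2 .$$

The operator $Vg(\mathbf x)=\int_{[0,\mathbf x]}g$ is an isometry from $L_0^2$ onto the native space of $K^{\rm BR}$, and $Vh_R=|R|\Lambda_R$. Put $\chi_x=1_{[x,1]}$, and call $\chi_{\mathbf x}=\bigotimes_j\chi_{x_j}$ a *corner*. Let $\mathcal C_n$ be the set of linear combinations of at most $n$ corners. Then $h_R\in\mathcal C_{3^d}$. Since $VP\chi_{\mathbf x}=(-1)^dK^{\rm BR}(\cdot,\mathbf x)$,
$$\Sigma_n=VP\,\mathcal C_n,\qquad |Vg(\mathbf x)|=|\langle g,P\chi_{\mathbf x}\rangle|\quad(g\in L_0^2).$$
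Moreover,
$$\|(P\chi_{\mathbf x})_m\|^2=\sum_{|R|=2^{-m}}|R|\Lambda_R(\mathbf x)^2\le2^{-m}(m+1)^{d-1}.\tag{2}$$

The pillow has the expansion $Z^{\rm BR}=\sum_R\xi_R|R|^{1/2}\Lambda_R$ with independent standard normal $\xi_R$. Its level-$m$ part has variance bounded by (2) and is multilinear on the grid of mesh $2^{-m-1}$. Splitting by level as $Z^{\rm BR}=Z_{<k}+Z_{\ge k}$, we get, for $p<\infty$,
$$\mathbb E\|Z_{<k}\|_{\mathcal H}\lesssim(2^kk^{d-1})^{1/2},\quad \mathbb E\|Z_{\ge k}\|_p\lesssim2^{-k/2}k^{(d-1)/2},\quad \mathbb E\|Z_{\ge k}\|_\infty\lesssim2^{-k/2}k^{d/2}.\tag{3}$$

## 3. Compression: hierarchical bases and free knots

A sparse grid spends one point on each of the roughly $2^mm^{d-1}$ basis functions of level $m$. We now imitate their combinations with roughly $2^mm^{d-2}$ knots.

### 3.1. Two dimensions

Both constructions use signed particles. Their heights are fixed at the start, and their horizontal positions are revealed a few digits at a time. Each new group of digits reproduces the coefficients of one more shape. A particle known only to lie in $I$ is represented by the ramp $\chi_I=|I|^{-1}\int_I\chi_x\,dx$.

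The first construction handles random coefficients of controlled size.

**Lemma 1.** *Let $m\ge1$ and $F=\sum_Bc_B\Lambda_B$ on $[0,1]^2$, where the sum is over dyadic rectangles of level less than $m$. Suppose the $c_B$ are independent and symmetric, with $|c_B|\le l2^{l/2}$ at level $m-l$. Then there is a random $G\in\Sigma_{C2^m}$, bilinear on the grid of mesh $2^{-m}$, such that*
$$\mathbb E\,e^{\lambda(G-F)(x,y)}\le e^{C\lambda^2m}\qquad\text{for all }\lambda,x,y.$$

*Proof.* Write $F=\sum_I\Lambda_I\otimes F_I$. Define ideal profiles by
$$S^*_{[0,1)}=0,\qquad S^*_{I_-}=\tfrac12(S_I^*+F_I),\qquad S^*_{I_+}=\tfrac12(S_I^*-F_I).$$
The *cells* of $I$ are the dyadic intervals $J$ with $|I||J|=2^{-m}$. The $t$-th ancestor of $I$ enters $S_I^*$ with weight $\pm2^{-t}$. The hat on the $v$-th ancestor of $J$ changes by $\pm2^{-v}$ across $J$, and all other hats have zero net change. So the increment of $S_I^*$ across a cell of $I$ is at most
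$$C_0=\sum_{t,v\ge1}(t+v)2^{-(t+v)/2}$$
in absolute value. Fix an integer $A\ge C_0+2$.

Give each dyadic interval of length $2^{-m}$, as its height, to $A$ positive and $A$ negative particles. Particle $i$ has sign $\varepsilon_i$ and height $J_i$. All particles start in $I=[0,1)$ and are then divided recursively between halves. Put $S_I=\sum_{i\text{ in }I}\varepsilon_i\chi_{J_i}$. We maintain two properties:

- Each cell of $I$ contains exactly $A$ negative particles of $I$.
- $|S_I-S_I^*|\le1$ at the endpoints of the cells of $I$.

Suppose $|I|>2^{-m}$. Each cell of $I_\pm$ is a union of two cells of $I$. At the endpoints of these new cells, prescribe $S_{I_-}$ to be a nearest integer to $(S_I+F_I)/2$, and $S_{I_+}=S_I-S_{I_-}$. This preserves the second property. Hence the prescribed increments $b_\pm$ across a new cell are integers with $|b_\pm|\le A$. That cell contains $2A$ negative and $2A+b_-+b_+$ positive particles of $I$. Giving $A$ negative and $A+b_\pm$ positive particles to $I_\pm$ realizes the prescription and preserves the first property.

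We symmetrize this rule with independent fair signs $\zeta_I$. If $\zeta_I=-1$, apply the rule to $-F_I$ and then swap the two halves. Both properties are still preserved.

Let $G=\sum_{|I|=2^{-m}}\chi_I\otimes S_I$. Since $\chi_{I_\mp}-\chi_I=\pm\Lambda_I$, telescoping gives
$$G-F=\sum_{|I|>2^{-m}}\Lambda_I\otimes\mathcal E_I,\qquad \mathcal E_I=S_{I_-}-S_{I_+}-F_I.$$
By induction $S_I(0)=S_I(1)=0$, so $G$ vanishes on the boundary. Its mixed derivative is a combination of $2A2^m$ indicators of squares. Hence $G\in\Sigma_{8A2^m}$.

At the endpoints of the new cells, $|\mathcal E_I|\le1$. Within such a cell, each $S_{I_\pm}$ varies by at most $3A$, and $F_I$ varies by at most $\sum_ll2^{1-l/2}$. So $|\mathcal E_I|\le C$ everywhere.

The $F_I$ are independent and symmetric, so the family $(\zeta_I)$ is independent of the family $(\zeta_IF_I)$. Given the latter, $\mathcal E_I$ is $\zeta_I$ times a function of the signs of the strict ancestors of $I$. Thus $(G-F)(x,y)$ is a sum of $m$ bounded martingale differences, and the Azuma–Hoeffding bound applies. ∎

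A function in $\mathcal H$ may put its energy on few shapes or in a small region. For such functions we need particles that produce almost no noise where they are not wanted. The idea is to let them travel in cancelling pairs, and to draw a rectangle by making two pairs exchange partners.

Let $q=2^T\ge8$. Call a function *$q$-close to $h_I$* if its difference from $h_I$ has total variation at most $8$ and vanishes outside a subset of $I$ of measure $4|I|/q$. For a function $a$ on $[0,1]$, write $a_I$ for its affinely rescaled copy on $I$.

**Lemma 2.** *There is a function $a$ of mean zero, $q$-close to $h_{[0,1)}$, with the following property. Let $\mathcal S$ be a family of level-$m$ rectangles $B=I\times J$ with union $\Omega$, whose widths differ by powers of $q$. Let $w/2<|c_B|\le w$ for $B\in\mathcal S$. Then there is a random $G\in\mathcal C_\nu$ with $\mathbb E\nu\le2q2^m|\Omega|$ such that*
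$$G=\sum_{B\in\mathcal S}c_B\,a_I\otimes b_B+M,\qquad \mathbb EM=0,\qquad \mathbb E\|M\|^2\le64q^4\sum_{B\in\mathcal S}c_B^2|B|,$$
*where each $b_B$ is random and $q$-close to $h_J$.*

In other words, the cost depends on the area covered by $\mathcal S$, and not on how many times that area is covered.

*Proof.* **The process.** There is one stage for each width, from the largest to the smallest in $\mathcal S$, in steps of a factor $q$. The *blocks* of a stage are all level-$m$ rectangles of that width. Cut each block into $q$ equal rows, and also into $q$ equal columns. The columns of one stage are exactly the rows of the next.

At the start of each stage, every row holds one positive and one negative particle. Initially both sit at the midheight of their row. A particle of sign $\varepsilon$, horizontal interval $I$ and height $y$ contributes $\varepsilon\chi_I\otimes\chi_y$ to a running sum. This sum starts at zero.

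Consider a block $B=I\times J$ whose columns lie over $I_1,\dots,I_q$. Draw a uniform bijection $\pi$ from rows to columns. By default, both particles of row $r$ go to column $\pi(r)$.

If $B\in\mathcal S$, also draw one of its four quadrants uniformly. Let $r,r'$ be the bottom and top rows of this quadrant, and $j,j'$ its left and right columns. Let $\varsigma$ be the sign of $c_Bh_B$ on it. If $\pi(\{r,r'\})=\{j,j'\}$, then with probability $|c_B|/w$ make an *exchange*. Column $j$ receives the particle of sign $\varsigma$ from row $r$ and the particle of sign $-\varsigma$ from row $r'$. Column $j'$ receives the other two.

All draws are independent, and every column ends with one particle of each sign. After the last stage, give the two particles of each column a common uniform abscissa in that column. Let $G$ be the final sum times $2q(q-1)w$.

**The drift.** Let $y_r^\pm$ be the heights in row $r$, and $j_r^\pm$ the columns to which these particles go. Put
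$$A_r=\tfrac12(\chi_{y_r^+}+\chi_{y_r^-}),\qquad D_r=\chi_{y_r^+}-\chi_{y_r^-},\qquad v_r=\tfrac12\big(\chi_{I_{j_r^+}}+\chi_{I_{j_r^-}}\big)-\chi_I.$$
The block changes the running sum by
$$\Delta_B=1_{\{\text{exchange}\}}\,\varsigma\,(\chi_{I_j}-\chi_{I_{j'}})\otimes(A_r-A_{r'})+\sum_{t=1}^qv_t\otimes D_t,\tag{4}$$
which is supported in $B$.

Without exchanges, each $v_t$ has conditional mean zero given the past, because $\pi(t)$ is uniform. Given an exchange in a quadrant, the two orders of $\pi(r),\pi(r')$ are equally likely, so the exchange replaces $v_r$ and $v_{r'}$ by their conditional means. Hence each $v_t$ still has mean zero. It follows that
$$\mathbb E[\Delta_B\mid\text{past}]=\frac{c_B}{2q(q-1)w}\,a_I\otimes b_B$$
for $B\in\mathcal S$, and that this mean is zero for all other blocks. Here
$$a_I=\chi_{I_1}-\chi_{I_{q/2}}-\chi_{I_{q/2+1}}+\chi_{I_q},\qquad b_B=A_1-A_{q/2}-A_{q/2+1}+A_q .$$
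These are $q$-close to $h_I$ and $h_J$, and $a_I$ is odd about the center of $I$. The final choice of abscissas adds further mean-zero terms of the form $v\otimes D$. Thus $M$ is a sum of martingale differences.

**The noise.** The first term of (4) has squared norm at most $|B|$. The terms $v_t\otimes D_t$ have disjoint supports and squared norms at most $|I|\,\|D_t\|^2$.

A pair with $D\ne0$ was formed by an exchange in some $B_0=I_0\times J_0\in\mathcal S$, so $\|D\|^2\le|J_0|$. Its horizontal interval $i$ stages later has length $q^{-i}|I_0|$. Each $B_0$ forms at most two pairs. The squared norms of all terms $v\otimes D$, including the final ones, therefore sum to at most $\sum_{\mathcal S}|B|$.

Blocks of one stage are disjoint, and martingale differences are orthogonal. Hence
$$\mathbb E\|M\|^2\le(2q^2w)^2\cdot4\sum_{\mathcal S}|B|\le64q^4\sum_{\mathcal S}c_B^2|B|.$$

**The cost.** An initial pair that never enters a block of $\mathcal S$ cancels exactly. Until it enters one, it moves as if its abscissa were uniform in its initial row. So it enters one with probability $|\Omega\cap\text{row}|/|\text{row}|$. Summing over the initial rows gives $q2^m|\Omega|$ pairs on average. ∎

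The next lemma shows that the deviations from Haar functions do not accumulate over shapes.

**Lemma 3.** *Let $0\le s<1/2$ and $\gamma=1/4-s/2$. Let $u=\sum_Bc_Bh_B$ be a planar Haar sum of a single level, with $B=I\times J$. If $a$ is as in Lemma 2 and each $b_B$ is $q$-close to $h_J$, then*
$$\Big|\sum_Bc_B\,a_I\otimes b_B-u\Big|_s\lesssim q^{-\gamma}|u|_s .$$

### 3.2. Higher dimensions

Put $N_m=2^m(m+1)^{d-2}\log(m+2)$.

**Proposition 2.** *Fix $0\le s<1/2$, and let $0<\delta\le1/2$. Let $u=\sum_Rc_Rh_R$ be a sum over level-$m$ boxes with union $\Omega$. Then there is a random $G=u+\beta+M\in P\mathcal C_\nu$, with $\beta,M\in L_0^2$, such that*
$$\mathbb E\nu\le\delta^{-C}N_m|\Omega|,\qquad \mathbb EM=0,\qquad \mathbb E\|M\|^2\le\delta^2\|u\|^2,$$
*and, for every outcome, $\|\beta\|\le\delta\|u\|$ and $|\beta|_s\le\delta2^{sm}\|u\|$.*

*Proof.* Assume $u\ne0$. Put $\nu_0=2^m(m+1)^{d-2}|\Omega|$ and $\Gamma^2=\sum c_R^2$. There are at most $(m+1)\nu_0$ boxes.

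At most $\nu_0$ coefficients exceed $\Gamma/\sqrt{\nu_0}$ in size. Copy those terms into $G$ exactly. Omit the terms with $|c_R|\le\delta\Gamma/(2\sqrt{(m+1)\nu_0})$, whose sum has norm at most $\delta\|u\|/2$. The remaining coefficients fall into $O(\log(m+2)+\log(1/\delta))$ dyadic size classes.

Write $R=I\times J\times R'$, where $R'$ is absent if $d=2$. Group the remaining terms by size class, by $\log_2|I|$ modulo $T$, and by $R'$. Apply Lemma 2 independently to each group, tensor the result with $h_{R'}$, and add.

If the rectangles of a group cover $\Omega_{R'}$, its expected cost is $O(q2^m|R'|\,|\Omega_{R'}|)$. For a fixed size class, residue and shape of $R'$, the sets $\Omega_{R'}\times R'$ are disjoint subsets of $\Omega$. There are at most $(m+1)^{d-2}$ shapes of $R'$. So each size class costs $O(Tq\nu_0)$ on average. The total noise has second moment at most $64q^4\|u\|^2$.

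For each $R'$, apply Lemma 3, with exponents $0$ and $s$, to all size classes and residues together. Different $R'$ contribute orthogonally in both norms. A suitable $q\asymp\delta^{-1/\gamma}$ therefore gives both bounds on $\beta$.

Finally, average $\lceil64q^4\delta^{-2}\rceil$ independent copies and apply $P$. ∎

## 4. Counting: kernel expansions and small balls

We next show that $n$ kernel terms carry only $O(n\log n)$ useful bits. We need the following small ball estimates.

**Lemma 4.** *As $\rho\to0$,*
$$-\log\mathbb P(\|Z^{\rm BR}\|_1\le\rho)\gtrsim\rho^{-2}|\log\rho|^{2d-2},\qquad -\log\mathbb P(\|Z^{\rm BR}\|_\infty\le\rho)\gtrsim\rho^{-2}|\log\rho|^{2d-1}.$$

The first estimate is classical. The second is the small ball theorem of Talagrand (1994) for $d=2$, and of Bilyk, Neumayer and Ullrich (2026) for $d\ge3$. It is used only for our lower bounds in the uniform norm.

**Proposition 3.** *Let $Y$ be $Z$ or $Z^{\rm BR}$. For some $c>0$, with probability tending to one,*
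$$\sigma_n^*(Y)_1\ge cn^{-1/2}(\log n)^{d-3/2},\qquad \sigma_n^*(Y)_\infty\ge cn^{-1/2}(\log n)^{d-1}.$$

*Proof.* Divide the cube into subcubes of side $1/L$, where $L=n^4$. For $G\in\Sigma_n^*$ and $\theta\in[0,1/L)^d$, define a step function $G_\theta$ as follows. On the subcube with lower vertex $\mathbf i/L$, take $G(\mathbf i/L+\theta)$, clip it to $[-n,n]$, and round it down to a multiple of $1/n$.

We first count these step functions. Each of the $dn$ univariate factors in $G$ is sampled along a progression of step $1/L$. There are at most $L+1$ positions for its knot relative to the progression. On either side of the knot, the samples satisfy
$$v_{i+1}=zv_i-v_{i-1},\qquad z=2\cosh(\omega/L),$$
where $\omega$ is the wavelength of that factor. The samples are therefore polynomials of degree at most $L$ in five variables, namely $z$ and two initial values for each side.

Fix the knot positions and absorb the weights into the factors. Then $G_\theta$ is determined by the signs of $L^d(2n^2+1)$ polynomials of degree at most $dL$ in $5dn$ variables. By the theorem of Warren (1968), in the form given by Goldberg and Jerrum (1995), $\mu$ real polynomials of degree at most $D$ in $t\le\mu$ variables have at most $(8eD\mu/t)^t$ sign vectors in $\{-,0,+\}^\mu$. So there are at most $e^{Cn\log n}$ functions $G_\theta$.

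The field $Y$ is almost surely Hölder continuous of order $1/3$. With probability tending to one, it is therefore bounded by $n$ and oscillates by at most $1/n$ on each subcube. Let $p\in\{1,\infty\}$. On this event, every $G$ has a shift $\theta$ with
$$\|Y-G_\theta\|_p\le\|Y-G\|_p+2/n.$$
For $p=1$ this follows by averaging over $\theta$, and for $p=\infty$ any $\theta$ works. A union bound and Anderson's inequality give
$$\mathbb P(\sigma_n^*(Y)_p<\rho)\le o(1)+e^{Cn\log n}\,\mathbb P(\|Y\|_p\le\rho+2/n).$$
Take for $\rho$ the stated bounds. By Lemma 4 and (R2), the last probability is at most $\exp(-c'c^{-2}n\log n)$ for large $n$, with $c'>0$ independent of $c$. Choosing $c$ small completes the proof. ∎

## 5. Convergence rates for free-knot BdryGP

### 5.1. $L^p$ and $L^\infty$ rates

**Theorem 1.** *Let $d\ge2$, with any fixed wavelengths and any set of known faces. For $1\le p<\infty$,*
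$$n^{-1}(\log n)^{d-2}\lesssim\sigma_n^*(\mathcal H)_p\le\sigma_n(\mathcal H)_p\lesssim n^{-1}(\log n)^{d-2}\log\log n .$$
*For every $\eta>0$,*
$$n^{-1}(\log n)^{d-3/2}\lesssim\sigma_n^*(\mathcal H)_\infty\le\sigma_n(\mathcal H)_\infty\lesssim n^{-1}(\log n)^{d-3/2+\eta}.$$

The proof uses two more lemmas. The first says that it is enough to reduce a suitable norm by a fixed factor. For $0\le s<1/2$, put
$$w_m=\min\{1,4^{s(m-k)}\},\qquad [g]_k^2=\sum_mw_m\|g_m\|^2 .$$

**Lemma 5.** *Fix $0\le s<1/2$, $\alpha\ge0$ and $1\le p\le\infty$. Suppose that for each $k\ge1$, every $g\in L_0^2$ with $[g]_k\le1$ splits in $L_0^2$ as $G+g'+g''$, with*
$$G\in P\mathcal C_{CN_k},\qquad [g']_k\le1/8,\qquad \|Vg''\|_p\le C2^{-k}k^\alpha .$$
*Then, for the Brownian kernel, $\sigma_n(\mathcal H)_p\lesssim n^{-1}(\log n)^{d-2+\alpha}\log\log n$.*

The second says that fine levels matter only on small sets.

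**Lemma 6.** *Let $2\le p<\infty$ and $k\ge1$. Every $g\in L_0^2$ with $\|g\|\le1$ splits in $L_0^2$ as $u+g'+g''$, where $\|g'\|\le1/16$ and $\|Vg''\|_p\lesssim2^{-k}$. Here $u$ consists of finitely many terms of the Haar series of $g$, and for $m>k$ its level-$m$ boxes cover a set of measure $O(4^{k-m})$.*

Throughout this section, $\delta_m=c_0(1+|m-k|)^{-2}$, where $c_0$ is an absolute constant chosen so that $\sum_m\delta_m\le1/48$.

*Proof of Theorem 1.* **Lower bounds.** It suffices to treat $p\in\{1,\infty\}$. By (3) and (R2),
$$\mathbb E\,\sigma_n^*(Z^{\rm BR})_p\le C(2^kk^{d-1})^{1/2}\sigma_n^*(\mathcal H)_p+\mathbb E\|Z_{\ge k}\|_p .\tag{5}$$
Take $2^k$ within a factor two of $An(\log n)^{2-d}$. For a large constant $A$, the last term is at most half the lower bound on the left side given by Proposition 3. Dividing by $(2^kk^{d-1})^{1/2}\asymp\sqrt{n\log n}$ gives both claims.

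**Upper bound for $p<\infty$.** We may assume $p\ge2$. We check the hypothesis of Lemma 5 with $s=\alpha=0$, so that $[\cdot]_k=\|\cdot\|$.

Split $g$ by Lemma 6, and let $\Omega_m$ be the union of the level-$m$ boxes of $u$. Apply Proposition 2 to each $u_m$ with $\delta=\delta_m$. By Markov's inequality, some outcome has $\nu\le3\mathbb E\nu$ and $\|M\|\le2\delta_m$. The sum $G$ of these outcomes satisfies $\|u-G\|\le3\sum\delta_m\le1/16$. It uses at most
$$3\sum_m\delta_m^{-C}N_m|\Omega_m|\lesssim N_k$$
corners, because $N_m|\Omega_m|/N_k$ decays geometrically in $|m-k|$. Adding $u-G$ to $g'$ gives the required splitting.

**Upper bound for $p=\infty$.** Fix $0<s<1/2$, and let $[g]_k\le1$. Put $k_0=k-\log_2k$ and $We=\sum_{m>k_0}w_me_m$. By (2), for all $\mathbf x$,
$$\langle WP\chi_{\mathbf x},P\chi_{\mathbf x}\rangle\le\lambda:=C2^{-k}k^{d-2s}.$$
Start with $e=g$. Suppose that $|VWe(\mathbf x)|=|\langle We,P\chi_{\mathbf x}\rangle|$ exceeds $\sqrt{\lambda/N_k}$ at some $\mathbf x$. Subtracting a suitable multiple of $P\chi_{\mathbf x}$ from $e$ then lowers $\langle We,e\rangle$ by more than $1/N_k$. This can happen at most $N_k$ times. At the end,
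$$g-e\in P\mathcal C_{N_k},\qquad \langle We,e\rangle\le1,\qquad \|VWe\|_\infty\lesssim2^{-k}k^{1-s}.$$

Take $g''=We$. What remains is
$$e-We=\sum_{m\le k_0}e_m+\sum_{k_0<m<k}(1-w_m)e_m .$$
The first sum has $O(N_k)$ Haar terms and is represented exactly. The $m$-th term of the second sum has norm at most $2^{s(k-m)}$. Apply Proposition 2 to it with $\delta=\delta_m$, and average $\lceil4^{s(k-m)}\rceil$ independent copies. Then
$$[\beta]_k\le2^{-sk}|\beta|_s\le\delta_m,\qquad \mathbb E[M]_k^2\le\mathbb E\|M\|^2\le\delta_m^2 .$$
Choose outcomes by Markov's inequality as before. The total error $g'$ has $[g']_k\le1/16$. Since $2s<1$, the total cost is at most
$$C\sum_{m<k}4^{s(k-m)}\delta_m^{-C}N_m\lesssim N_k.$$
Lemma 5 now applies with $\alpha=1-s$. Taking $s>1/2-\eta$ completes the proof. ∎

**Corollary 1.** *If $d\ge3$, the functions $f\in\mathcal H$ with $\sigma_n^*(f)_1=O(n^{-1})$ form a meagre set.*

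*Proof.* Each set $\{f:\sup_nn\sigma_n^*(f)_1\le A\}$ is closed. If one contained a ball, taking differences would give $\sigma_{2n}^*(\mathcal H)_1=O(n^{-1})$. This contradicts Theorem 1. ∎

In other words, for a generic target in three or more dimensions, no tuning of the design, the weights or the wavelengths reaches the rate $n^{-1}$, even in $L^1$.

### 5.2. A rate for the interpolant

Theorem 1 allows arbitrary weights. Part of the gain survives for the BdryGP predictor $\hat f_X$ itself, whose weights are forced by interpolation on the design $X$.

**Theorem 2.** *Let $d\ge2$ and $\eta>0$, and suppose all faces are known. For every $f\in\mathcal H$ there is a design $X$, depending on $f$ and having at most $n$ points, such that*
$$\|f-\hat f_X\|_2\lesssim n^{-1}(\log n)^{d-3/2+\eta}\,\|f\|_{\mathcal H}.$$

*Proof.* By (R3) we may take $K=K^{\rm BR}$ and $f=Vg$ with $\|g\|=1$. Then $f-\hat f_X=Ve$, where $e$ is the component of $g$ orthogonal to all $P\chi_{\mathbf x}$, $\mathbf x\in X$. Fix $0<s<1/2$, and write $N=\lceil N_k\rceil$.

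Let $\mathcal K$ be the completion of $\mathcal H$ in the norm $\|Ve\|_{\mathcal K}=|e|_{-s}$. It has the continuous reproducing kernel $\sum_R|R|^{1-2s}\Lambda_R\otimes\Lambda_R$. In one dimension $\|Ve_m\|\le2^{-m}\|e_m\|$, so the embedding of $\mathcal K$ in $L^2$ has singular values $O(j^{s-1})$. Its $d$-fold tensor power has singular values $\mu_j\lesssim(j^{-1}\log^{d-1}j)^{1-s}$.

Dolbeault, Krieg and Ullrich (2023) proved that, for a separable reproducing kernel Hilbert space of finite trace, some linear rule using $O(N)$ function values has squared worst-case $L^2$ error $O(N^{-1}\sum_{j\ge N}\mu_j^2)$. Hence there is a set $X_0$ of $O(N)$ points such that
$$\|Ve\|\lesssim(N^{-1}\log^{d-1}N)^{1-s}\,|e|_{-s}\quad\text{whenever }Ve\text{ vanishes on }X_0.\tag{6}$$

Start with $X=X_0$. Whenever adding some $\nu\ge1$ points lowers $\|e\|^2$ by more than $\nu/N$, add them. At most $N$ points are added in total. The final residual satisfies
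$$|\langle e,G\rangle|\le\sqrt{\nu/N}\,\|G\|\qquad\text{for all }\nu\text{ and all }G\in P\mathcal C_\nu .$$

For $m\le k$, apply Proposition 2 to $u=e_m$ with $\delta=\delta_m$. Then $\mathbb E\|G\|^2\le4\|e_m\|^2$, and the Cauchy–Schwarz inequality gives
$$\|e_m\|^2=\mathbb E\langle e,G-\beta\rangle\le2\big(\delta_m^{-C}2^{m-k}\big)^{1/2}\|e_m\|+\delta_m2^{sm}\|e_m\|\,|e|_{-s}.$$
For $e_m\ne0$, divide by $2^{sm}\|e_m\|$, and sum over $m\le k$. The levels above $k$ contribute at most $2^{-sk}$ to $|e|_{-s}$. Since $s<1/2$, we obtain
$$|e|_{-s}\le C2^{-sk}+\tfrac12|e|_{-s}.$$
Now $2^{-k}\asymp N^{-1}(\log N)^{d-2}\log\log N$. So (6) gives
$$\|f-\hat f_X\|_2\lesssim N^{-1}(\log N)^{d-1-s}(\log\log N)^s .$$
Take $s>1/2-\eta$, and choose $k$ so that $N\asymp n$ and $|X|\le n$. ∎

### 5.3. Probabilistic rates

**Theorem 3.** *Let $d\ge2$, and let $Z$ be the centered BdryGP with any fixed wavelengths and any set of known faces. Then*
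$$\mathbb E\,\sigma_n(Z)_p\asymp n^{-1/2}(\log n)^{d-3/2}\qquad(1\le p<\infty),$$
$$\mathbb E\,\sigma_n(Z)_\infty\asymp n^{-1/2}(\log n)^{d-1}\qquad(d\ge3).$$
*For $d=2$, the second lower bound still holds, and the upper bound holds with an extra factor $(\log n)^\eta$ for every $\eta>0$. The same statements hold for $\sigma_n^*$.*

*Proof.* The lower bounds follow from Proposition 3. For the upper bounds take $Z=Z^{\rm BR}$, and define $l=l(R)$ by $|R|=2^{l-k}$. Then
$$2^{k/2}Z_{<k}=\sum_{l(R)\ge1}\xi_R2^{l/2}\Lambda_R=Y_1+Y_2+Y_3 .$$
Here $Y_1$ collects the terms with $l>\log_2k$. Of the other terms, $Y_2$ collects those with $|\xi_R|\le l$, and $Y_3$ those with $|\xi_R|>l$.

The sum $Y_1$ has $O(2^kk^{d-2})$ terms and is represented exactly.

Write $Y_2=\sum_{R'}F^{R'}\otimes\Lambda_{R'}$, where $R'$ ranges over boxes in the last $d-2$ variables. The $F^{R'}$ are independent, and each satisfies Lemma 1 with $2^m=2^k|R'|$. Applying that lemma independently to each gives $G\in\Sigma_{C2^kk^{d-2}}$. Every point lies in $O(k^{d-2})$ of the boxes $R'$. Hence the field $Y=G-Y_2$ satisfies
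$$\mathbb E\,e^{\lambda Y(\mathbf x)}\le e^{C\lambda^2k^{d-1}}\qquad(|\lambda|\le k^{-1/2}).\tag{7}$$

The field $Y=Y_3$ also satisfies (7). Indeed, $|\lambda|2^{l/2}\le1$ for all its terms, and for $|t|\le1$,
$$\mathbb E\exp\big(t\xi1_{\{|\xi|>l\}}\big)\le1+t^2\,\mathbb E\big[e^{|\xi|};|\xi|>l\big].$$
The last expectation, multiplied by $2^l$, is summable over $l$. Each level has $O(k^{d-1})$ terms that are nonzero at $\mathbf x$, so independence gives (7).

Taking $\lambda=\pm k^{-(d-1)/2}$ in (7) gives $\mathbb E\|Y\|_p\lesssim k^{(d-1)/2}$ for both fields. Both are multilinear on the grid of mesh $2^{-k}$, so
$$\mathbb E\|Y\|_\infty\lesssim k/\lambda+\lambda k^{d-1}\qquad(0<\lambda\le k^{-1/2}).$$
For $d\ge3$ we may take $\lambda=k^{1-d/2}$, which gives $k^{d/2}$. Multiply by $2^{-k/2}$, add the tail bounds (3), and take $n\asymp2^kk^{d-2}$. This proves the two displayed upper bounds.

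For $d=2$ and $p=\infty$, use (5) with $\sigma_n$ in place of $\sigma_n^*$ and $2^k\asymp n$, together with Theorem 1. ∎

### 5.4. Comparison with existing results

Table 1 compares these rates with the optimal linear ones. For its first two rows see Dũng, Temlyakov and Ullrich (2018), and for the Brownian sheet versions of the last two see Kühn and Linde (2002).

**Table 1.** Optimal errors with $n$ terms for $d\ge2$, where $\ell=\log n$.

| Target | Norm | Linear methods | Free knots (this paper) |
|---|---|---|---|
| Unit ball of $\mathcal H$ | $L^2$ | $n^{-1}\ell^{d-1}$ | $n^{-1}\ell^{d-2}$, up to $\log\ell$ |
| Unit ball of $\mathcal H$ | $L^\infty$ | $n^{-1/2}\ell^{d-1}$ | $n^{-1}\ell^{d-3/2+o(1)}$ |
| Sample paths | $L^2$ | $n^{-1/2}\ell^{d-1}$ | $n^{-1/2}\ell^{d-3/2}$ |
| Sample paths, $d\ge3$ | $L^\infty$ | $n^{-1/2}\ell^{d-1/2}$ | $n^{-1/2}\ell^{d-1}$ |

The linear rates already contradict Theorems 5 and 6 of Ding, Mak and Wu (2019), including their uniform bounds. We use only the model from that paper. None of the exponents in the table depends on which faces are known.

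Consider first the *deterministic* nonlinear rates. Best $n$-term approximation by tensor wavelets has $L^p$ rate $n^{-1}(\log n)^{d-1}$ for $1<p<\infty$, and no orthonormal basis does better in $L^2$ (Temlyakov, 2000). Theorem 1 shows that tensor-product splines with free knots are strictly more powerful on this class. In one dimension both have rate $n^{-1}$.

For target-dependent kernel interpolation, Wenzel, Santin and Haasdonk (2023) and Santin, Wenzel and Haasdonk (2023) obtain a gain of about $n^{-1/2}$ over the linear uniform rate. Here that amounts at best to $n^{-1}(\log n)^{d-1}$. Our greedy steps use the same energy-decrement principle. The further logarithmic gains come from Proposition 2.

Consider next the *probabilistic* rates. Creutzig, Müller-Gronbach and Ritter (2007) showed that free-knot splines approximate Brownian motion at rate $n^{-1/2}$ in every $L^p$, $1\le p\le\infty$. In one dimension, free knots therefore improve the order only in the uniform norm. Theorem 3 shows that for $d\ge2$ they improve it in $L^2$ as well.

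Several ingredients of the proofs have clear precedents. Lower bounds by counting sign patterns go back to Warren (1968); see Maiorov (2003) for radial functions. The fact that one point in the plane can match the signs of Haar functions of all shapes of a given area underlies the Riesz product of Temlyakov (1995). Bilyk and Feldheim (2017) related this fact to binary nets. The recursive halving in Lemma 1 is modeled on the dyadic coupling of Tusnády (1977), and the averaging of random copies is Maurey's argument. To our knowledge, the exchange scheme of Lemma 2 and the resulting approximation rates are new.

## 6. Conclusion

We have determined the power of $\log n$ in the best error of BdryMatérn expansions with $n$ free knots, for native-space functions and for sample paths, in all $L^p$ norms and all dimensions $d\ge2$. In each case the limit is set by the $n\log n$ bits that such an expansion can carry. For $d\ge3$ this limit excludes the rate $n^{-1}$ on the native space.

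Some gaps remain. The factor $\log\log n$ in Theorem 1 comes from sorting coefficients by size, and it leaves open whether the $L^p$ rate $n^{-1}$ is attained when $d=2$. We do not know whether the factors $(\log n)^\eta$ in the uniform bounds can be removed. For the interpolant with all faces known and a tailored design, Theorems 1 and 2 place the optimal $L^2$ exponent of $\log n$ between $d-2$ and $d-3/2$, but do not identify it.

## Appendix

### A.1. Proof of Lemma 3

Let $\theta$ on $[0,1]$ have total variation at most $8$ and vanish outside a set of measure $4/q$. Then $\|\theta\|^2\lesssim1/q$. Bounding Haar coefficients by oscillations gives $\|\theta_j\|^2\lesssim2^{-j}$ for its level-$j$ part. Interpolating between these bounds,
$$2^{sj}\|\theta_j\|\lesssim2^{-\gamma j}q^{-\gamma}.\tag{8}$$

Next let $\theta$ be any function of mean zero. For fixed $j$, the copies $(\theta_j)_I$ involve disjoint sets of Haar functions. The triangle inequality over $j$ therefore gives, for arbitrary functions $F_I$,
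$$\Big|\sum_I\theta_I\otimes F_I\Big|_s\le\Big(\sum_j2^{sj}\|\theta_j\|\Big)\Big(\sum_I|I|^{1-2s}|F_I|_s^2\Big)^{1/2}.\tag{9}$$

Write
$$a_I\otimes b_B-h_B=(a_I-h_I)\otimes h_J+a_I\otimes(b_B-h_J).$$
For the sum of the first terms, apply (9) with $\theta=a-h_{[0,1)}$. The first factor is $O(q^{-\gamma})$ by (8), and the second equals $|u|_s$.

For the sum of the second terms, apply (9) with $\theta=a$ and $F_I=\sum_Jc_B(b_B-h_J)$. The first factor is now $O(1)$. For fixed $I$, the intervals $J$ are disjoint and of equal length. Haar functions longer than $J$ contribute to $|F_I|_s^2$ at most
$$|J|^{-2s}\|F_I\|^2\lesssim q^{-1}\sum_Jc_B^2|J|^{1-2s}.$$
By (8), rescaled to each $J$, the other Haar functions contribute $O(q^{-2\gamma})\sum_Jc_B^2|J|^{1-2s}$. Summing over $I$ proves the lemma. ∎

### A.2. Proof of Lemma 4

Expand
$$Z^{\rm BR}(\mathbf x)=\sum_{\mathbf j\in\mathbb N^d}\xi_{\mathbf j}\prod_{i=1}^d\frac{\sqrt2\sin\pi j_ix_i}{\pi j_i},$$
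and let $Y$ be the part with $j_1\cdots j_d>r$. Its variance $v(\mathbf x)$ has integral $\bar v\asymp r^{-1}(\log r)^{d-1}$ and satisfies $v\le2^d\bar v$. Hence
$$\mathbb E\|Y\|_1\asymp\int\sqrt v\gtrsim\sqrt{\bar v}.$$
The norm $\|Y\|_1$ is $(1/r)$-Lipschitz in the coefficients $\xi_{\mathbf j}$. Anderson's inequality and Gaussian concentration give
$$\mathbb P(\|Z^{\rm BR}\|_1\le c\sqrt{\bar v})\le\mathbb P(\|Y\|_1\le c\sqrt{\bar v})\le e^{-c'r^2\bar v}.$$
Choose $r$ so that $c\sqrt{\bar v}$ is at least $\rho$ and of the same order. Then $r\asymp\rho^{-2}|\log\rho|^{d-1}$, which gives the first estimate.

For the Brownian sheet $\mathsf B$ on $[0,1]^d$, $d\ge2$, Theorem 1.1 of Bilyk, Neumayer and Ullrich (2026) states that
$$-\log\mathbb P(\|\mathsf B\|_\infty\le\rho)\asymp\rho^{-2}|\log\rho|^{2d-1}.$$
On $[0,1/2]^d$, the pillow has the law of $\prod_j(1-x_j)\cdot\mathsf B\big((x_j/(1-x_j))_{j\le d}\big)$. The prefactor is at least $2^{-d}$, which gives the second estimate. ∎

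### A.3. Proof of Lemma 5

We have $[g]_k\le[g]_0=\|g\|$ and $[g]_{k-1}\le2[g]_k$. Given $\|g\|\le1$, apply the splitting with index $k$. Apply it to the remainder $g'$ with index $k-1$, and continue down to index $1$.

By homogeneity, the input at index $k-j$ has $[\cdot]_{k-j}\le4^{-j}$. The terms $Vg''$ therefore have total $L^p$ norm at most
$$C\sum_j2^{j-k}k^\alpha4^{-j}\lesssim2^{-k}k^\alpha .$$
The last remainder has $L^2$ norm at most $4^{-k}$, so its image under $V$ is bounded by $4^{-k}$. The number of corners used is at most $C\sum_{j\le k}N_j\le2CN_k$. Take the largest $k$ with $2CN_k\le n$. Then $2^{-k}\asymp n^{-1}(\log n)^{d-2}\log\log n$, and the claim follows. ∎

### A.4. Proof of Lemma 6

Hats have nonzero means, which can add up over shapes. We first remove these means by a small perturbation.

Fix an integer $L$ with $(1+2^{-L})^d-1\le1/16$. If $|I|\le2^{-L}$, let $I^*$ be the ancestor of $I$ of length $2^L|I|$, and put $Uh_I=h_I-4^{-L}h_{I^*}$. For longer $I$, put $I^*=[0,1)$ and $Uh_I=h_I$. The Cauchy–Schwarz inequality gives $\|U-\mathrm{Id}\|\le2^{-L}$. Extend $U$ and the map $R\mapsto R^*$ by tensor products. Then $\|U-\mathrm{Id}\|\le1/16$ on $L_0^2$.

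The function $VUh_I$ is $2$-Lipschitz and supported in $I^*$. It has mean zero unless $I^*=[0,1)$. Its Haar component $j$ levels below $I^*$ is therefore bounded by $C2^{-j}|I|$. We count a possible constant component as $j=-1$.

Fix a depth $j_i$ in each variable. Each tensor Haar function then arises from boundedly many boxes $R$, since it determines $R^*$. Apply the Littlewood–Paley inequality for the tensor Haar basis,
$$\Big\|\sum_\psi a_\psi\psi\Big\|_p\lesssim\Big\|\Big(\sum_\psi a_\psi^2\psi^2\Big)^{1/2}\Big\|_p,$$
and sum over the depths. For any sum over level-$m$ boxes, this gives
$$\Big\|VU\sum_Rc_Rh_R\Big\|_p\lesssim2^{-m}\Big\|\Big(\sum_Rc_R^21_{R^*}\Big)^{1/2}\Big\|_p.\tag{10}$$

Now let $g=\sum c_Rh_R$. For $m=k+l$ with $l\ge1$, put
$$\Theta_m=\Big(\sum_{|R|=2^{-m}}c_R^21_{R^*}\Big)^{1/2},\qquad E_m=\{\Theta_m>2^l\}.$$
Then $\|\Theta_m\|\lesssim1$ and $|E_m|\lesssim4^{-l}$. Keep all boxes of level at most $k$. Keep a box of level $m>k$ if $|R^*\cap E_m|>|R^*|/2$. Let $u$ be the sum of the kept terms.

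The maximal operator $\mathcal M$ over dyadic boxes is bounded on $L^r$ for $1<r\le\infty$, by Doob's inequality in each variable. The kept boxes of level $m>k$ lie in $\{\mathcal M1_{E_m}>1/2\}$, which has measure $O(4^{-l})$. Since each has volume $2^{-k-l}$, only finitely many boxes are kept.

To bound the discarded terms of level $m$, let $\varphi\ge0$ have norm one in the dual of $L^{p/2}$. At least half of each discarded $R^*$ lies outside $E_m$, so
$$\sum_{R\text{ discarded}}c_R^2\int_{R^*}\varphi\le2\int_{E_m^c}\Theta_m^2\,\mathcal M\varphi\lesssim\|\Theta_m1_{E_m^c}\|_p^2\lesssim4^{l(1-2/p)}.$$
By duality and (10),
$$\|VU(g-u)\|_p\lesssim\sum_{l\ge1}2^{-k-l}\,2^{l(1-2/p)}\lesssim2^{-k}.$$
Take $g''=U(g-u)$ and $g'=(\mathrm{Id}-U)(g-u)$. ∎
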